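# A LARGE-UPDATE INTERIOR-POINT ALGORITHM BELOW THE SQUARE-ROOT ITERATION BOUND FOR LINEAR PROGRAMS WITH A SPARSE SOLUTION

Claude

*Autonomous unpublished manuscript*

Touil and Fathi-Hafshejani stated the bound $O(\sqrt n\log\frac n\epsilon)$ for a kernel-based large-update interior-point method for linear programs with $n$ variables. We go below this order when the primal problem has an optimal solution with at most $k$ nonzero coordinates and $k=o(\sqrt n/\log^7 n)$. Our deterministic large-update algorithm starts from a strictly feasible point in a wide neighborhood of the central path. It finds a feasible $\epsilon$-optimal primal solution in $O\big((nk)^{1/3}\log^{7/3}n\,\log\frac n\epsilon\big)$ iterations, each of which solves one system of normal equations. No condition is imposed on the conditioning of the matrix, on uniqueness, or on the relative sizes of the nonzero coordinates. The algorithm does not supply a dual certificate.

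*Keywords:* linear programming, interior-point methods, kernel functions, large-update methods, sparse solutions, complexity analysis

*Classification:* 90C05, 90C51

## 1. INTRODUCTION

We study the linear programming (LP) problem

$$(P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\},$$

with $A\in\mathbb R^{m\times n}$ and $n\ge2$, together with its dual

$$(D)\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

Let $\mathcal F^0(P)$ and $\mathcal F^0(D)$ be the sets of feasible points with $x>0$ and $s>0$, respectively. Two assumptions are in force.

- $(H_1)$ $A$ has full row rank.
- $(H_2)$ We are given $(x^0,y^0,s^0)\in\mathcal F^0(P)\times\mathcal F^0(D)$ with $x_i^0s_i^0\ge1$ for all $i$ and $(x^0)^Ts^0\le1024\,n$.

Up to a scaling of $c$, $(H_2)$ describes the usual one-sided wide neighborhood of the central path. The central point with $x^0_is^0_i=1$ satisfies it.

Since Karmarkar's work [10], interior-point methods (IPMs) have been compared by the number of Newton systems they solve. Small-update methods need $O(\sqrt n\log\frac n\epsilon)$ of them [15, 17], while the classical bound for large-update methods is $O(n\log\frac n\epsilon)$. Using kernel functions (KFs), Peng, Roos and Terlaky [16] and Bai, El Ghami and Roos [3] lowered the latter to $O(\sqrt n\log n\log\frac n\epsilon)$. Ai and Zhang [2] reached $O(\sqrt n\log\frac n\epsilon)$ in a wide neighborhood.

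For a logarithmic KF, Touil and Fathi-Hafshejani [18, Theorem 3.5] gave the bound $4(1+8\lambda)\Psi_0^{1/2}\theta^{-1}\log\frac n\epsilon$. They inferred $O(\sqrt n\log\frac n\epsilon)$ for large updates by treating $\lambda$ as a constant. In their notation, however, the proof of their Corollary 3.2 needs $\lambda\ge1+1/\rho(2\sigma)>2\sigma\ge\sqrt{2\tau}$, which grows with $n$ when $\tau=\Theta(n)$. We nevertheless take their stated order as the benchmark, since other IPMs attain it.

Smaller bounds are known in several settings. Lee and Sidford [12] replace $\sqrt n$ by $\sqrt m$, and hence by $\sqrt{\min\{m,n-m\}}$, up to logarithmic factors. This gives no gain when $m$ and $n-m$ are both of order $n$. Exponents below $1/2$ are known for unit-capacity flows [11, 14] and for problems defined by M-matrices [19], where the matrix has a special form. Jiang, Kyng and Zöcklein [9] solve dense LP problems in essentially matrix multiplication time, recentering with an explicit inverse instead of Newton steps. Their result concerns arithmetic cost, which we do not improve.

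Here the matrix is arbitrary, and we use a property of the solution. We know of no earlier published bound below $\sqrt n$ that depends only on the size of an optimal support.

### 1.1. Contribution

An *iteration* means the solution of one linear system with matrix $A\Delta A^T$, where $\Delta$ is diagonal and positive, together with a few products by $A$ or $A^T$ and vector operations. This is the work of one inner iteration in [18]. Under $(H_1)$ and $(H_2)$ we prove the following.

- Given $k$ such that $(P)$ has an optimal solution with at most $k$ nonzero coordinates, a large-update algorithm finds an $\epsilon$-optimal point of $(P)$ in
$$O\Big((nk)^{1/3}\log^{7/3}n\,\log\frac n\epsilon\Big)$$
iterations (Theorem 3.5). For $k\le n^{1/2-\delta}$ with fixed $\delta>0$, this improves the order stated in [18] by a power of $n$. If also $\min\{m,n-m\}=\Theta(n)$, it improves [12] by a power of $n$.
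- The sparse point need not be optimal. Within the same number of iterations, the algorithm reaches an objective value at most $\epsilon$ above that of every feasible point with at most $k$ nonzero coordinates.
- The number $k$ need not be known. A combined method holds an $\epsilon$-optimal primal point after $O\big(\min\{\sqrt n,(nk)^{1/3}\log^{7/3}n\}\log\frac n\epsilon\big)$ iterations, although it may not yet be able to certify this (Corollary 3.6).

Several ingredients come from earlier work. The barrier term is that of the KF of Bai and Roos [4]. Procedure 1 is a form of the width reduction method of Christiano, Kelner, Mądry, Spielman and Teng [6], which was extended to regression in [1, 5]. Newton steps bounded in the maximum norm appear in [8], and changes of barrier weights in [11, 12, 14]. Charging multiplicative updates to a small unknown set of indices goes back to Littlestone [13] and Clarkson [7].

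The new ingredient is the clipped barrier update (5) and its analysis. It uses dual estimates that may be infeasible, and clipping can spoil an update only at an index in the support of the solution.

Section 2 describes the algorithm and its search directions. Section 3 proves the iteration bound, and Section 4 discusses its scope.

Products, quotients and powers of vectors are taken by coordinates. We write $\mathbf e$ for the all-ones vector, $X=\operatorname{diag}(x)$ and $t_+=\max\{t,0\}$. The symbol $\log$ denotes the natural logarithm, and $\log_2^+t=\log_2\max\{t,1\}$.

## 2. SEARCH DIRECTION AND ADAPTIVE BARRIER FUNCTION

Fix an integer $k\ge1$ and a barrier update parameter $\theta\in(0,1)$. Put

$$\bar n=1024\,n,\qquad p=15+\lceil\log_2n\rceil,\qquad T=\min\{kp,\,4\sqrt n\},\qquad \gamma=\frac nT,$$

$$N=1+\big\lceil(n/T^2)^{1/3}\big\rceil,\qquad M=\Big\lceil\frac{200\,\theta pT}{1-\theta}\Big\rceil. \tag{1}$$

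Then $p\ge16$, $T\ge4$, $N\ge2$ and $2^p\ge32\bar n$.

Besides $x\in\mathcal F^0(P)$ and $\mu>0$, the algorithm keeps a *target* vector $\ell>0$. Define

$$w=\Big(\frac\ell x\Big)^p,\qquad W=\mathbf e^Tw,\qquad \Psi=\frac{c^T(x-\bar x)}\mu+\frac Wp. \tag{2}$$

Here $\bar x$ is a fixed feasible point of $(P)$, used only in the analysis.

If $\ell=\mu/s$ for a dual feasible $s>0$, then $\Psi$ equals $\sum_i\psi(x_is_i/\mu)$ up to a term independent of $x$, where

$$\psi(t)=t-1+\frac{t^{-p}-1}{p}$$

is the KF of [4]. In our algorithm, $\mu/\ell$ need not be dual feasible.

The scaled gradient of $\Psi$ is $g=X\nabla_x\Psi=xc/\mu-w$. For a weight vector $r>0$, consider the Newton-type system

$$\begin{cases}AXd=0,\\ A^Ty+s=c,\\ rd=w-xs/\mu.\end{cases} \tag{3}$$

It reduces to $A\operatorname{diag}(x^2/r)A^Ty=\mu A(xg/r)$, so by $(H_1)$ it has a unique solution. The vector $s$ may have negative coordinates. We set

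$$z=rd=w-\frac{xs}\mu,\qquad E(r)=\sum_ir_id_i^2=\sum_i\frac{z_i^2}{r_i}. \tag{4}$$

The following procedure keeps $x$, $\ell$ and $\mu$ fixed. It returns either a descent direction $D$ or a dual estimate $s$.

**Procedure 1: Search direction**

```
h := (γ/n) e;  D := 0;  j := 0;
while j < N do
    r := T e + w + h;
    solve (3) and compute E := E(r);
    if E < γ then return s;
    f := (γ/E) d;
    if |f_i| > N for some i then                  (doubling pass)
        choose one such i and set h_i := h_i + r_i;
    else                                          (averaging pass)
        h_i := h_i (1 + |f_i|/N) for all i;
        D := D + f/N;  j := j + 1;
end while
return D
```

When $s$ is returned, the target is raised according to

$$\xi_i=\min\Big\{1,\ \frac{(1-x_is_i/\mu)_+}{T}\Big\},\qquad \ell_i^+=\max\Big\{2^{\xi_i/p}\ell_i,\ \frac{x_i}2\Big\}. \tag{5}$$

We call an index $i$ *clipped* if $1-x_is_i/\mu>T$.

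**Algorithm 2: Large-update algorithm for LP**

```
Input: k ≥ 1;  θ ∈ (0,1);  ε ∈ (0,1];  x⁰ as in (H2).
x := x⁰;  ℓ := x⁰;  μ := 1;
while 3 n̄ μ > ε do                                (outer iteration)
    μ := (1 − θ) μ;
    repeat
        while W > n̄ do  ℓ := 2^(−1/p) ℓ;          (relaxation)
        call Procedure 1;
        if it returns D then
            x := x (e + D/(2p²));                 (primal step)
        else
            ℓ := ℓ⁺, as given by (5);             (target step)
    until M target steps have been made in this outer iteration;
end while
return x
```

The quantities $w$ and $W$ always refer to the current $x$ and $\ell$. In particular, $W\le\bar n$ at every call of Procedure 1. Consecutive relaxations can be carried out as one scaling.

### 2.1. Properties of the search direction

**Lemma 2.1.** The solution of (3) has the following properties.

(i) $g^Td=-E(r)$.

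(ii) $E(r)$ is nonincreasing in each coordinate of $r$. Doubling $r_i$ lowers it by at least $r_id_i^2/2$.

*Proof.* We have $g=-z+XA^Ty/\mu$ and $AXd=0$. Hence $g^Td=-z^Td=-E(r)$.

The equation $AXd=0$ is also the optimality condition of the least squares problem

$$E(r)=\min_{y'\in\mathbb R^m}\sum_i\frac{\big(w_i-x_i(c-A^Ty')_i/\mu\big)^2}{r_i}.$$

Monotonicity follows. If $r_i$ is doubled and the old minimizer is kept, the $i$th term $r_id_i^2$ is halved. □

**Lemma 2.2.** Procedure 1 solves at most $4N$ systems, and $\mathbf e^Th\le4\gamma$ throughout. If it returns $D$, then

$$AXD=0,\qquad g^TD=-\gamma,\qquad \sum_iw_iD_i^2\le\gamma,\qquad \|D\|_\infty\le p. \tag{6}$$

*Proof.* Whenever $f$ is formed, we have $E\ge\gamma$, so

$$AXf=0,\qquad g^Tf=-\gamma,\qquad \sum_ir_if_i^2=\frac{\gamma^2}E\le\gamma. \tag{7}$$

The weights never decrease. By Lemma 2.1, neither does $\gamma^2/E$.

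Suppose that a doubling pass at index $i$ changes $E$ to $E'>0$. Then

$$\frac{\gamma^2}{E'}-\frac{\gamma^2}{E}\ge\frac{\gamma^2(E-E')}{E^2}\ge\frac{r_if_i^2}2.$$

Consider the doubling passes made up to any given moment, and apply (7) to the last of them. It shows that the earlier values $r_if_i^2$ have sum at most $2\gamma$, and that the last value is at most $\gamma$. Since $|f_i|>N$ in each of these passes,

$$\sum_{\text{doubling passes}}r_i\le\frac{3\gamma}{N^2}. \tag{8}$$

As $r_i\ge T$, there are at most $3n/(T^2N^2)\le3N$ doubling passes. There are at most $N$ other passes, counting a pass that returns $s$.

Let $H=\mathbf e^Th$. Initially $H=\gamma$, and $H$ never decreases. By (8), the doubling passes together increase $\sqrt H$ by at most

$$\frac{3\gamma/N^2}{2\sqrt\gamma}\le\frac38\sqrt\gamma.$$

By (7) and the Cauchy–Schwarz inequality, an averaging pass increases $H$ by

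$$\frac1N\sum_ih_i|f_i|\le\frac{\sqrt{H\gamma}}N.$$

It therefore increases $\sqrt H$ by at most $\sqrt\gamma/(2N)$. Altogether $\sqrt H\le(1+\frac38+\frac12)\sqrt\gamma$, so $H\le4\gamma$.

A returned vector $D$ is the average of $N$ vectors satisfying (7), and $r\ge w$. This gives the first three claims in (6). Finally, $1+t\ge2^t$ on $[0,1]$, so at the end

$$4\gamma\ge h_i\ge\frac\gamma n\,2^{|D_i|}.$$

Thus $|D_i|\le\log_2(4n)\le p$. □

**Lemma 2.3.** Suppose that $W\le\bar n$ and that Procedure 1 returns $s$. Let $z$ be given by (4) in the last pass. Then

(i) $\|z\|_1\le17n$;

(ii) $\sum_iw_i\xi_i\le\frac{33}2\gamma$;

(iii) if $T=4\sqrt n$, no index is clipped.

*Proof.* Put $E_i=z_i^2/r_i$, so that $\sum_iE_i<\gamma$.

For (i), the Cauchy–Schwarz inequality, Lemma 2.2 and $T\ge4$ give

$$\|z\|_1^2\le\gamma\,(nT+\bar n+4\gamma)=n^2\Big(1+\frac{1024}T+\frac4{T^2}\Big)\le(17n)^2.$$

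For (ii), observe that

$$1-\frac{x_is_i}\mu=\Big(1-\frac{w_i}2\Big)+\Big(z_i-\frac{w_i}2\Big),\qquad w_i\Big(1-\frac{w_i}2\Big)\le\frac12.$$

Consequently

$$w_i\xi_i\le\frac1{2T}+a_i,\qquad\text{where}\quad a_i=\min\Big\{w_i,\ \frac{w_i(z_i-w_i/2)_+}T\Big\}.$$

We claim that $a_i\le12E_i+h_i$. We may assume $z_i>w_i/2$, since otherwise $a_i=0$. There are three cases, according to the largest summand of $r_i=T+w_i+h_i$.

- If it is $T$, then $a_i\le z_i^2/(2T)\le\frac32E_i$.
- If it is $w_i$, then $E_i\ge(w_i/2)^2/(3w_i)$, so $a_i\le w_i\le12E_i$.
- If it is $h_i$, then $a_i\le w_i\le h_i$.

Summing over $i$ gives $\sum_iw_i\xi_i\le\gamma/2+12\gamma+4\gamma$.

For (iii), we use $z_i\le\sqrt{r_i\gamma}\le(r_i+\gamma)/2\le(T+w_i+5\gamma)/2$. With $T=4\sqrt n$, this yields

$$1-\frac{x_is_i}\mu=1+z_i-w_i\le1+2\sqrt n+\frac58\sqrt n\le T.\qquad\square$$

## 3. ANALYSIS OF THE ALGORITHM AND ITS ITERATION BOUND

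We begin with the effect of each operation on $\Psi$.

**Lemma 3.1.** For fixed $\mu$, the following statements hold.

(i) A primal step keeps $x$ in $\mathcal F^0(P)$ and lowers $\Psi$ by at least $n/(4p^2T)$.

(ii) A relaxation lowers $\Psi$ by at least $\bar n/(2p)$.

(iii) A target step raises $\Psi$ by at most $17n/(pT)$.

*Proof.* For (i), let $\alpha=1/(2p^2)$. By (6), $AXD=0$ and $\|\alpha D\|_\infty\le1/(2p)$, so the new point is strictly feasible.

For $|t|\le1/(2p)$, Bernoulli's inequality gives $(1+t)^{p+2}\ge1-\frac{p+2}{2p}\ge\frac14$. On this interval, the second derivative of $(1+t)^{-p}/p$ is therefore at most $4(p+1)\le2p^2$. Hence

$$\frac{(1+t)^{-p}}p\le\frac1p-t+p^2t^2.$$

By (6), the change in $\Psi$ is at most

$$\alpha g^TD+p^2\alpha^2\sum_iw_iD_i^2\le-\alpha\gamma+p^2\alpha^2\gamma=-\frac\gamma{4p^2}.$$

For (ii), a relaxation halves $W$, and it is applied only if $W>\bar n$.

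For (iii), the inequality $2^t\le1+t$ on $[0,1]$ gives

$$w_i^+=\max\{2^{\xi_i}w_i,\,2^{-p}\}\le w_i+w_i\xi_i+2^{-p}.$$

Since $2^p\ge2T$, we have $n2^{-p}\le\gamma/2$. Lemma 2.3(ii) now gives $W^+\le W+17\gamma$. □

From now on we assume that

$$\bar x\text{ is feasible for }(P),\text{ and either }\bar x\text{ has at most }k\text{ nonzero coordinates or }T=4\sqrt n. \tag{9}$$

We compare the target with $\bar x$ through

$$V_i=\frac{\bar x_i}{\ell_i},\qquad V=\sum_iV_i,\qquad
\Lambda=\begin{cases}\sum_i\log_2^+(4V_i)&\text{if }T<4\sqrt n,\\ 0&\text{if }T=4\sqrt n.\end{cases}$$

In the first case, $T=kp$ and the sum defining $\Lambda$ has at most $k$ nonzero terms. Since $32\bar n\le2^p$, in both cases

$$V\le8\bar n\quad\Longrightarrow\quad\Lambda\le T. \tag{10}$$

Primal steps leave $V$ and $\Lambda$ unchanged, and target steps do not increase them.

Call a target step *exceptional* if some clipped index $i$ has $\bar x_i>x_i$, and *regular* otherwise. The next lemma shows what each kind of step achieves. A superscript $+$ marks a value after the step.

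**Lemma 3.2.** An exceptional target step satisfies $\Lambda^+\le\Lambda-1/p$. A regular target step satisfies

$$4pT\,(V-V^+)\ge\frac{V^+}2+\Psi-\frac32\bar n. \tag{11}$$

*Proof.* Put $\rho=\bar x/x$ and $u=xs/\mu=w-z$. Because $w_i\le\bar n\le2^p$, we have $\ell_i\le2x_i$. Thus

$$V_i\ge\frac{\rho_i}2. \tag{12}$$

Suppose first that the step is exceptional at the index $i$. By Lemma 2.3(iii), $T<4\sqrt n$. By (12), $\log_2(4V_i)>1$. Moreover $\xi_i=1$, so $V_i^+\le2^{-1/p}V_i$. The $i$th term of $\Lambda$ thus falls by at least $1/p$, and no other term rises.

Now suppose that the step is regular. From (5), (12) and the inequality $1-2^{-t}\ge t/2$ on $[0,1]$, we obtain

$$V-V^+\ge\sum_iV_i\big(1-2^{-\xi_i/p}\big)\ge\frac1{4p}\sum_i\rho_i\xi_i. \tag{13}$$

Let $C$ be the set of clipped indices. For $i\notin C$ we have $T\xi_i\ge1-u_i$. For $i\in C$ we have $\rho_i\le1$ and

$$0<1-u_i-T\xi_i=1+z_i-w_i-T\le z_i.$$

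It follows that

$$T\sum_i\rho_i\xi_i\ge\sum_i\rho_i(1-u_i)-\sum_{i\in C}z_i. \tag{14}$$

Since $A(x-\bar x)=0$ and $s=c-A^Ty$,

$$\Psi-\frac Wp=\frac{s^T(x-\bar x)}\mu=\sum_iu_i-\sum_i\rho_iu_i=W-\sum_iz_i-\sum_i\rho_iu_i.$$

This identity does not require $s\ge0$. Using it to eliminate $\sum_i\rho_iu_i$ from (14), we get

$$T\sum_i\rho_i\xi_i\ge\sum_i\rho_i+\Psi-\Big(1+\frac1p\Big)W+\sum_{i\notin C}z_i.$$

By (5), $\ell^+\ge x/2$, so $\sum_i\rho_i\ge V^+/2$. By Lemma 2.3(i),

$$\Big(1+\frac1p\Big)W+\|z\|_1\le\frac{17}{16}\bar n+17n\le\frac32\bar n.$$

Together with (13), these estimates prove (11). □

The algorithm cannot tell regular steps from exceptional ones. We handle both with the single potential

$$\Phi=\log\Big(2+\frac V{\bar n}\Big)+\frac{2\Psi}{\bar n}+\frac\Lambda{17T}. \tag{15}$$

**Lemma 3.3.** Primal steps and relaxations do not increase $\Phi$. Every target step satisfies

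$$\Phi^+\le\max\Big\{5,\ \Phi-\frac1{40pT}\Big\}. \tag{16}$$

*Proof.* The claim for primal steps follows from Lemma 3.1(i).

A relaxation multiplies each $V_i$ by $2^{1/p}$. The first term of (15) rises by at most $(\log2)/p$. The third term either is identically zero or rises by at most $k/(17pT)\le1/(17p)$. By Lemma 3.1(ii), the second term falls by at least $1/p$. Since $\log2+\frac1{17}<1$, the potential does not increase.

In a target step, the first and third terms do not increase. By Lemma 3.1(iii), the second rises by at most

$$\frac{34}{1024\,pT}\le\frac1{30pT}.$$

As $\frac1{17}-\frac1{30}>\frac1{40}$, inequality (16) holds whenever the first or the third term falls by at least $1/(17pT)$. We distinguish three cases.

*Case 1: the step is exceptional.* By Lemma 3.2, the third term falls by at least $1/(17pT)$.

*Case 2: the step is regular and $V^+/4+\Psi\ge2\bar n$.* Then (11) gives $4pT(V-V^+)\ge(V^++2\bar n)/4$. The first term falls by

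$$\log\frac{2\bar n+V}{2\bar n+V^+}\ge\log\Big(1+\frac1{16pT}\Big)\ge\frac1{17pT}.$$

*Case 3: the step is regular and $V^+/4+\Psi<2\bar n$.* We show that $\Phi^+\le5$. Put $t=V^+/\bar n$, so that $2\Psi/\bar n<4-t/2$.

If $T<4\sqrt n$, each of the at most $k$ nonzero terms of $\Lambda^+$ is bounded by $\log_2^+(4t\bar n)\le p+t/8$. Hence $\Lambda^+/T\le1+t/(8p)\le1+t/128$. This bound is trivial if $T=4\sqrt n$. By concavity, $\log(2+t)\le\log\frac52+\frac25(t-\frac12)$. Therefore

$$\Phi^+\le\log\frac52-\frac15+4+\frac1{30}+\frac1{17}+t\Big(\frac25-\frac12+\frac1{17\cdot128}\Big)<5.\qquad\square$$

We now count the iterations in one outer iteration. We follow the run until it stops or first reaches a point with $c^Tx<c^T\bar x$, and call this part the *observed run*. Before such a point is reached, $\Psi\ge0$. If $\bar x$ is optimal, the observed run is the whole run.

**Lemma 3.4.** Suppose that $\Phi\le5$ just before an update of $\mu$ in the observed run. Then the number $K$ of systems that the observed run solves in this outer iteration satisfies

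$$K\le\frac{6\cdot10^5}{1-\theta}\,p^2(nT)^{1/3}.$$

If the outer iteration is completed, then $\Phi\le5$ at its end.

*Proof.* The update multiplies $\Psi$ by at most $1/(1-\theta)$. The other two terms of $\Phi$ are nonnegative and do not change. So just after the update,

$$\Phi\le\frac5{1-\theta},\qquad\Psi\le\frac{5\bar n}{2(1-\theta)}=\frac{2560\,n}{1-\theta}.$$

By (1), $M/(40pT)\ge5\theta/(1-\theta)$. Lemma 3.3 therefore gives $\Phi\le5$ after $M$ target steps.

We also have $M\le200pT/(1-\theta)$. By Lemma 3.1(iii), the target steps add at most $3400n/(1-\theta)$ to $\Psi$. Relaxations lower $\Psi$, and every primal step lowers it by at least $n/(4p^2T)$. Moreover, $\Psi$ is nonnegative after every primal step except possibly the last. Hence there are at most

$$1+\frac{4\cdot5960\,p^2T}{1-\theta}$$

primal steps. Adding the target steps, we find that Procedure 1 is called at most $24000\,p^2T/(1-\theta)$ times.

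By Lemma 2.2, each call solves at most $4N$ systems. Since $T^2\le16n$,

$$TN\le2T+(nT)^{1/3}\le\big(2\cdot16^{1/3}+1\big)(nT)^{1/3}\le6.1\,(nT)^{1/3}.$$

The claim follows from $24000\cdot4\cdot6.1<6\cdot10^5$. □

**Theorem 3.5.** Assume $(H_1)$ and $(H_2)$. Let $k\ge1$, $0<\theta<1$ and $0<\epsilon\le1$, and let $p$ and $T$ be as in (1). Let $\bar x$ be a feasible point of $(P)$ with at most $k$ nonzero coordinates. If $kp\ge4\sqrt n$, then $\bar x$ may be any feasible point. Within

$$\mathcal N(k)=\frac{6\cdot10^5}{1-\theta}\,p^2(nT)^{1/3}\Big\lceil\frac1\theta\log\frac{3072\,n}\epsilon\Big\rceil \tag{17}$$

iterations, Algorithm 2 produces a point $x\in\mathcal F^0(P)$ with $c^Tx\le c^T\bar x+\epsilon$. If $\bar x$ is optimal, the algorithm stops within $\mathcal N(k)$ iterations and returns an $\epsilon$-optimal point.

For every fixed $\theta$,

$$\mathcal N(k)=O\Big(\min\big\{(nk)^{1/3}\log^{7/3}n,\ \sqrt n\log^2n\big\}\,\log\frac n\epsilon\Big).$$

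*Proof.* We may assume $c^Tx^0\ge c^T\bar x$, since otherwise $x^0$ is the required point. At the start, $\ell=x^0$, $\mu=1$ and $W=n$. By $(H_2)$,

$$V+c^T(x^0-\bar x)\le(s^0)^T\bar x+(s^0)^T(x^0-\bar x)=(x^0)^Ts^0\le\bar n.$$

Thus $V\le\bar n$ and $\Psi\le\bar n+n/p$. With (10), this gives

$$\Phi\le\log3+2+\frac2{1024\,p}+\frac1{17}<5.$$

By induction, Lemma 3.4 applies to every outer iteration of the observed run. Since $(1-\theta)^j\le\exp(-\theta j)$, there are at most $\lceil\theta^{-1}\log(3\bar n/\epsilon)\rceil$ outer iterations. The observed run therefore ends within $\mathcal N(k)$ iterations.

If it ends because $c^Tx<c^T\bar x$, we are done. Otherwise the algorithm has stopped with $\Phi\le5$ and $3\bar n\mu\le\epsilon$, so

$$c^T(x-\bar x)\le\mu\Psi\le\frac52\bar n\mu\le\epsilon.$$

For optimal $\bar x$, only the second alternative can occur. The asymptotic bound follows from $p=O(\log n)$ and the definition of $T$. □

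Finally, we remove the need to know $k$, as well as the extra logarithmic factors when $k$ is large. We use the result of Ai and Zhang [2] in the following form. Fix a sufficiently small $\tau_1>0$, and start from a strictly feasible point with $x_i^0s_i^0\ge\tau_1(x^0)^Ts^0/n$ for all $i$. Then their method keeps its iterates feasible and reduces the duality gap to $\epsilon$ with $O\big(\sqrt n\log((x^0)^Ts^0/\epsilon)\big)$ Newton systems. Assumption $(H_2)$ provides such a point for every $\tau_1\le1/1024$.

**Corollary 3.6.** Assume $(H_1)$ and $(H_2)$, and let $0<\epsilon\le1$. Let $k_*$ be the least positive integer such that $(P)$ has an optimal solution with at most $k_*$ nonzero coordinates. There is a deterministic method, which is not given $k_*$, whose best feasible primal point is $\epsilon$-optimal after

$$O\Big(\min\big\{\sqrt n,\ (nk_*)^{1/3}\log^{7/3}n\big\}\,\log\frac n\epsilon\Big)$$

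iterations.

*Proof.* Run Algorithm 2 with $\theta=\frac12$ for $k=1,2,4,\dots$ in turn. Start each run at $x^0$ and interrupt it after $\mathcal N(k)$ iterations. By Theorem 3.5, the run with $k_*\le k<2k_*$ finds an $\epsilon$-optimal point. The costs up to this run are bounded by a geometric series with sum $O\big((nk_*)^{1/3}\log^{7/3}n\log\frac n\epsilon\big)$.

Alternate these iterations with those of the method of [2], and keep the primal point of least cost. This at most doubles the smaller of the two iteration counts. □

## 4. CONCLUSIONS AND REMARKS

Under $(H_1)$ and $(H_2)$, an optimal solution with $k=o(\sqrt n/\log^7n)$ nonzero coordinates allows a large-update IPM to solve $(P)$ to accuracy $\epsilon$ in $o(\sqrt n\log\frac n\epsilon)$ iterations. Up to logarithmic factors, each update of $\mu$ takes $k$ calls of Procedure 1, and each call takes $(n/k^2)^{1/3}$ systems. For polylogarithmic $k$, the exponent of $n$ falls from $1/2$ to $1/3$.

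The result has four limitations.

- When every optimal solution has at least $\sqrt n$ nonzero coordinates, Corollary 3.6 gives only the known order.
- The constant in (17) is large and has not been optimized, so the gain is asymptotic.
- The guarantee concerns $(P)$ alone, and primal sparsity says little about $(D)$. For example, appending to $A$ the column $b$, with cost equal to the optimal value, creates an optimal solution with one nonzero coordinate. It leaves the dual optimal set in $y$ unchanged.
- The starting point must be obtained without destroying sparsity. The self-dual embedding is unsuitable because it includes the dual slacks among its variables. The artificial problem of [15], with sufficiently large constants, has a known central point and enlarges the optimal support by only one index.

Natural questions are whether $(nk)^{1/3}$ can be replaced by $(mk)^{1/3}$ using the weights of [12], and whether the exponent of $k$ can be lowered. It would also be of interest to extend the argument to semidefinite programming, with rank in place of support size.
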